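\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SG}{\Sigma_G}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{~\hfill$\diamond$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Stabilizing a sparse network from one agent with three neighbors:\\
a graphical criterion for nonlinear memoryless feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

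\begin{abstract}
Consider a linear network whose matrix has a prescribed zero pattern. The
weights are given, and a single scalar agent may add a feedback that depends
only on the current states that the pattern lets it see. We assume that this
agent sees at least three others. We prove that almost every matrix with the
pattern can be stabilized in this way, by a Lipschitz feedback, if and only if
the digraph is strongly connected, the agent has a self-loop, and disjoint
cycles cover the vertices. Stabilization is then global and exponential, at any
prescribed rate. More precisely, an agent with a self-loop achieves every rate
exactly when the network is controllable and observable from it, so that no
observer, clock or extra state is needed. This holds even for patterns that
contain no Hurwitz matrix. The feedback depends on the weights and is in general
not differentiable at the origin, and we give no bound on its Lipschitz
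constant. An example of order four shows that the criterion fails for an agent
that sees only one other.
\end{abstract}

\section{Introduction}\label{sec:intro}

Which properties of a network are decided by its topology? For controllability
the answer is classical: a condition on paths and matchings tells whether a zero
pattern is controllable, and then almost every choice of weights is
controllable~\cite{lin}. Stability has no such theory. Belabbas~\cite{belabbas}
asked when a pattern contains a Hurwitz matrix, and gave one necessary and one
sufficient condition in terms of disjoint cycles. The question is settled for
symmetric patterns~\cite{kirkoryan}. For directed patterns, Po\c{c}as, Ramos and
Pequito~\cite{prp} showed that neither condition is exact, even for strongly
connected digraphs, and that the sufficient one is NP-complete. The two
conditions also separate on large random digraphs~\cite{belabbas2026}.

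Stability differs from controllability in a second way, stressed
in~\cite{prp,belabbas2026}: it is not generic. Knowing that a pattern contains a
Hurwitz matrix is of little use when the weights are already fixed and only a
few agents can be modified. In this paper we keep the weights and modify one
agent. We give it no new edges, no new states and no access to time. Its only
additional freedom is that its feedback may be Lipschitz rather than linear. If
the agent has three neighbors, this is enough to obtain an exact graphical
criterion, valid for almost all weights.

The related results that we know of use an additional resource. A linear
observer stabilizes any controllable and observable network, but its order grows
with the network. The graphical theory of such dynamic controllers is that of
structurally fixed modes~\cite{pichai}, whose two conditions (strong
connectivity and a cover by cycles) reappear here. Other constructions use
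explicit dependence on time~\cite{kabamba,coron,gharesifard} or a hybrid
automaton~\cite{artstein,litsyn}. Among time-invariant controllers, smooth
nonlinear ones are constrained by their linearization~\cite{bhm}, and deciding
whether a linear static output feedback exists is NP-hard~\cite{ahmadi,lofberg}.

\paragraph*{Main contributions.}
Let the chosen agent have a self-loop and at least three neighbors other than
itself. We prove that it can impose every exponential decay rate on the whole
network, by a globally Lipschitz memoryless feedback, if and only if the network
is controllable and observable from it (Theorem~\ref{thm:matrix}). These are the
same conditions that an observer of unrestricted order requires.

We deduce that, for an agent with at least three neighbors, stabilizability of
almost every matrix in the pattern is equivalent to three graphical conditions:
strong connectivity, a self-loop at the agent, and a cycle packing that covers
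all vertices (Theorem~\ref{thm:graph}). They can be checked by a graph search and
one bipartite matching. Belabbas' necessary condition asks for cycle packings of
all sizes $1,\dots,n$; here only the sizes $1$ and $n$ matter. A further
consequence is that every controllable and observable single-input plant with
three independent outputs has a stabilizing Lipschitz compensator of order one.

Some assumption on the number of neighbors is needed. We show that the criterion
fails for the order-four digraph of~\cite{prp}, whose agent with a self-loop has
one neighbor. Our results are existence theorems about nonlinear feedback, and
they do not decide whether a pattern contains a Hurwitz matrix.

The proof has two parts. First, the agent uses the motion of its neighbors as a
clock and the low-order digits of its own state as a register. This lets it
imitate a feedback of the full state, except when the clock stops. Second, we
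design a state feedback under which the clock cannot stop for long. We borrow
three general ideas: fast oscillations as in convex integration~\cite{gromov},
the use of the Stone--Weierstrass theorem to approximate input-output maps by
bilinear systems~\cite{sussmann}, and the breaking of unwanted orbits near small
transverse discs~\cite{wilson}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} gives the definitions and states the main theorems.
Section~\ref{sec:normal} isolates the subspace on which the clock can stop.
Sections~\ref{sec:imitate} and~\ref{sec:design} carry out the two parts of the
construction. Section~\ref{sec:criterion} derives the graphical criterion, and
Section~\ref{sec:example} contains the counterexample.

\section{Preliminaries and notation}\label{sec:prelim}

We use the conventions of~\cite{prp}. For a digraph $G=(V,E)$ with
$V=\{1,\dots,n\}$, let
\[
\SG=\{A\in\R^{n\times n}: a_{uv}=0\text{ for }(u,v)\notin E\},
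\qquad N(r)=\{v:(r,v)\in E\}.
\]
Thus agent $r$ sees the states indexed by $N(r)$. Its \emph{neighbors} are the
elements of $N(r)\setminus\{r\}$, and it is \emph{rooted} if $r\in N(r)$. A
\emph{cycle packing of size $k$} is a family of vertex-disjoint cycles,
self-loops allowed, that covers $k$ vertices. A digraph is \emph{packable} if it
has cycle packings of all sizes $1,\dots,n$. This is necessary for $\SG$ to
contain a Hurwitz matrix~\cite{belabbas}. ``Almost every'' refers to Lebesgue
measure. We call a function $k$ \emph{self-similar} if $k(2x)=2k(x)$.

\begin{definition}
A \emph{local feedback at $r$} is a locally Lipschitz function $f$ of
$z=(x_v)_{v\in N(r)}$ with $f(0)=0$. Its closed loop is
\begin{equation}\label{eq:loop}
\dot x=Ax+e_rf(z).
\end{equation}
The matrix $A$ is \emph{stabilizable from $r$} if some local feedback makes the
origin locally asymptotically stable. It is \emph{rapidly stabilizable from $r$}
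if, for every $\gamma>0$, there are a globally Lipschitz self-similar local
feedback and a constant $C$ such that all solutions satisfy
$|x(t)|\le Ce^{-\gamma t}|x(0)|$ for $t\ge0$.~\hfill$\circ$
\end{definition}

\begin{theorem}\label{thm:matrix}
Let $r$ be a rooted vertex with at least three neighbors, and let $A\in\SG$.
Then $A$ is rapidly stabilizable from $r$ if and only if $(A,e_r)$ is
controllable and $A$ is observable from $z$.\fin
\end{theorem}

\begin{theorem}\label{thm:graph}
Let $r$ be a vertex of $G$ with at least three neighbors. The following are
equivalent.
\begin{enumerate}
\item[(a)] Almost every $A\in\SG$ is stabilizable from $r$.
\item[(b)] Almost every $A\in\SG$ is rapidly stabilizable from $r$.
\item[(c)] $G$ is strongly connected, $r$ is rooted, and $G$ has a cycle packing
of size $n$.\fin
\end{enumerate}
\end{theorem}

We use three published results, in the following forms.
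\begin{itemize}
\item \emph{Lin's theorem}~\cite{lin}. If $G$ is strongly connected and has a
cycle packing of size $n$, then for each $r$ and almost every $A\in\SG$, the
pair $(A,e_r)$ is controllable and $A$ is observable from $x_r$.
\item \emph{Brockett's condition}~\cite{brockett,kz}. If the origin is an
asymptotically stable equilibrium of a locally Lipschitz vector field, then the
image of the field contains a neighborhood of $0$.
\item \emph{The Sard--Smale theorem}~\cite{smale}. Let $\mathcal B$ be a
separable Banach space, and let $\Phi$ be a $C^1$ submersion from an open subset
of $\mathcal B\times\R^a$ to $\R^b$, with $a<b$. Then the set of
$k\in\mathcal B$ for which $\Phi(k,\cdot)$ has a zero is meager.
\end{itemize}

Fix $\gamma>0$. A curve $x:[0,\infty)\to\R^n$ \emph{decays} if
$\inf_te^{\gamma t}|x(t)|=0$. The next lemma lets us return from a limiting
system to its approximations.

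\begin{lemma}\label{lem:limit}
Let $\T_1,\T_2,\dots$ be families of locally Lipschitz curves. Assume that
$\T_j$ is invariant under forward time shifts and multiplication by $2^{\pm1}$,
and that its curves satisfy $|\dot x|\le C_j|x|$. Suppose that every sequence
$x_i\in\T_{j_i}$, with $j_i\to\infty$ and $1\le|x_i(0)|\le2$, has a subsequence
converging locally uniformly to a curve that decays. Then, for each large $j$,
there are $C$ and $\gamma'>\gamma$ such that
$|x(t)|\le Ce^{-\gamma't}|x(0)|$ for all $x\in\T_j$.\fin
\end{lemma}

\begin{proof}
For large $j$, every $x\in\T_j$ satisfies $e^{\gamma t}|x(t)|\le|x(0)|/2$ for
some $t\le j$. Otherwise, rescaled counterexamples would have a limit with
$e^{\gamma t}|x(t)|\ge1/2$ for all $t$. Iterating, and using
$|\dot x|\le C_j|x|$ between the halving times, gives
$e^{\gamma t}|x(t)|\le C2^{-t/j}|x(0)|$.
\end{proof}

\section{Reduction to a subspace of codimension three}\label{sec:normal}

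Until the end of Section~\ref{sec:design}, $r$ is rooted and has at least three
neighbors, $(A,e_r)$ is controllable, and $A$ is observable from $z$. Row $r$ of
$Ax$ is a function of $z$, so we absorb it into the feedback. Let $A_0$ be $A$
with row $r$ set to zero, write $\xi=x_r$, and consider
\begin{equation}\label{eq:plant}
\dot x=A_0x+e_ru,\qquad\text{so that}\qquad\dot\xi=u .
\end{equation}
This system is still controllable and observable. A \emph{trajectory} is a
solution with $u$ measurable and locally bounded. Conditions on $u$ are
understood to hold for almost every time. Trajectories that satisfy a common
bound $|u|\le C|x|$ and have bounded initial states admit locally uniformly
convergent subsequences, along which the controls converge weakly.

The controller canonical form provides a linear functional $\phi$ of $x$ such
that $(\phi,\dot\phi,\dots,\phi^{(n-1)})$ are linear coordinates on $\R^n$ and
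$\phi^{(n)}-u$ is a linear functional of $x$. With $\partial=d/dt$, we identify
the functional $P(\partial)\phi$ with the polynomial $P(s)$, of degree less than
$n$. Then $\xi$ is a monic polynomial $\nu$ of degree $n-1$. The other
coordinates of $x$ have degree at most $n-2$, since their derivatives do not
involve $u$.

Call the linear functionals of $z$ \emph{measured}. They have no common root,
because a common root $s_0$ would give the unobservable solution
$\phi=e^{s_0t}$. By B\'ezout's identity, $\phi$ is a fixed linear combination of
$z$ and its derivatives along every smooth trajectory. Let $d$ be the state with
$\phi\equiv1$. Then $L=\R d$ is the line of equilibria of~\eqref{eq:plant}, we
have $z(d)\ne0$, and a smooth trajectory with constant $z$ rests at a point
of~$L$.

Let $\Y$ be the span of the coordinates of the neighbors of $r$, and let $g$ be
the greatest common divisor of $\Y$. Choose independent $y_1,y_2\in\Y$ whose
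greatest common divisor is $g$; a generic pair will do. Write $y=(y_1,y_2)$, and
note that $\dot y$ is a linear function of $x$. If $y$ is constant on a smooth
trajectory, then so is $g(\partial)\phi$, and hence so is every coordinate of
$z$ other than $\xi$. Finally, let $g_0$ be the greatest common divisor of the
measured polynomials that vanish at $s=0$. These are the functionals that cut
out the line $\R z(d)$.

\begin{lemma}\label{lem:h}
There is a monic polynomial $h$ of degree $n-3$ that is divisible by both $sg$
and $g_0$.\fin
\end{lemma}

\begin{proof}
It suffices to bound the degree of their least common multiple by $n-3$. If
$g(0)=0$, then $\nu(0)\ne0$, so $g_0=g$. Since $\dim\Y\ge3$, we have
$\deg g\le n-4$. If $g(0)\neq0$, then $sg$ and $g_0$ both divide every member of
$\{P\in\Y:P(0)=0\}$. This space has dimension at least two and consists of
polynomials of degree at most $n-2$.
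\end{proof}

Set
\[
\psi=h(\partial)\phi,\qquad S=\{x:\psi=\dot\psi=\ddot\psi=0\},\qquad
\psi^{(3)}=u-\sigma(x).
\]
The last identity defines a linear functional $\sigma$. The subspace $S$ has
codimension three and contains $L$, and $\sigma(d)=0$. A trajectory that stays in
$S$ is called a \emph{slide}. Slides are the solutions of $h(\partial)\phi=0$.
They follow the linear flow given by $u=\sigma(x)$. We also put
\[
Q(z)=|y|^2\dist(z,\R z(d))^2,\qquad U_\delta=\{z:Q(z)<\delta|z|^4\}.
\]

\begin{lemma}\label{lem:zero}
Along every trajectory, $x\in S$ at almost every time at which $\dot y=0$ or
$Q(z)=0$. Moreover, $u=\sigma(x)$ at almost every time at which $x\in S$.\fin
\end{lemma}

\begin{proof}
The derivative of a locally Lipschitz function vanishes almost everywhere on its
zero set. Applied to $\ddot\psi$, this gives the second claim. For the first,
fix a measurable set of times, and consider the polynomials $P$ of degree at
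most $n$ with $P(\partial)\phi=0$ almost everywhere on that set. They form a
vector space, which contains $sP$ whenever it contains $P$ and $\deg P<n$. By
Euclid's algorithm, it contains all multiples of degree at most $n$ of the
greatest common divisor of its members. On the sets where $\dot y=0$, $y=0$ and
$z\in\R z(d)$, it therefore contains $sg$, $g$ and $g_0$ respectively. In each
case it contains $h$, $sh$ and $s^2h$.
\end{proof}

\section{One scalar state imitates a state feedback}\label{sec:imitate}

Let $k_0$ be a linear function of $z$ and let $\delta>0$. A continuous
self-similar function $k:\R^n\to\R$ is \emph{$\delta$-admissible} if
$k(x)=k_0(z)$ whenever $Q(z)\le2\delta|z|^4$. For such a $k$, let $\T(k,\delta)$
be the family of trajectories with
\begin{equation}\label{eq:family}
u\in\conv\{0,k(x),2k_0(z)\},\qquad
u=k(x)\ \text{ whenever }\dot y\ne0\text{ or }z\in U_\delta .
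\end{equation}
The goal of this section is to replace $k$, which depends on the whole state, by
a function of $z$.

\begin{proposition}\label{prop:imitate}
Suppose that every trajectory in $\T(k,\delta)$ decays. Then there is a globally
Lipschitz self-similar function $F$ such that the trajectories with $u=F(z)$
satisfy $|x(t)|\le Ce^{-\gamma t}|x(0)|$.\fin
\end{proposition}

\subsection{The clock and the register}

Fix an integer $m\ge1$, and let $\vartheta$ be the polar angle of $y$. The
\emph{clock} is
\[
\rho(y)=|y|\exp\bigl(\sin(m\vartheta)/m\bigr).
\]
It is Lipschitz, self-similar, and analytic away from $0$. Its rate $\dot\rho$ is
a function of $x$, which we set to zero when $y=0$. We have
$|\dot\rho|\le C|\dot y|$.

Call a trajectory \emph{frozen} if $u=0$. Two frozen trajectories with the same
$y$ on an interval differ by a trajectory with constant $z$, hence by a point of
$L$ at which $y=0$. Put $\hat d=d/\xi(d)$ if $y(d)=0$, and $\hat d=0$ otherwise.
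(If $y(d)=0$, then $g(0)=0$, so $\xi(d)=\nu(0)\ne0$.) Thus the signal $y$
determines a frozen trajectory modulo $\R\hat d$. For $c\in\R$, the state
\[
x^{[c]}=x+(c-\xi)\hat d
\]
depends only on $x$ modulo $\R\hat d$. It has the same $y$ as $x$, and it equals
$x$ when $c=\xi$.

The next lemma says that a scalar register driven by $y$ can approximate any
continuous function of the information that $y$ carries.

\begin{lemma}\label{lem:program}
Let $0<a<b$. Let $Z$ be a compact set of states with $\rho=a$, whose frozen
trajectories reach $\rho=b$ with $\dot\rho>0$ throughout. Let $T\in C(Z)$ depend
only on $x$ modulo $\R\hat d$. Then there are smooth functions $\alpha,\beta$ of
$y$, supported in $\{a<\rho<b\}$, such that the solution of
\[
\dot\zeta=\alpha(y)\zeta+\beta(y),\qquad\zeta(0)=0,
\]
along the frozen trajectory from $x$ ends as close to $T(x)$ as we wish,
uniformly on $Z$. The same holds for passages from $b$ to $a$ with
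$\dot\rho<0$.\fin
\end{lemma}

\begin{proof}
Parametrize each frozen trajectory by $\rho\in[a,b]$. Let $E_0,E_1,E_2$ be the
values of $1/\dot\rho$, $y_1/\dot\rho$, $y_2/\dot\rho$ along it. They are
analytic functions of $(\rho,x)$ near $[a,b]\times Z$. For a subinterval $I$, let
$\mathcal L(I)$ be the closure in $C(Z)$ of the space of functions
\[
x\longmapsto\int\bigl(b_0(\rho)+b_1(\rho)y_1+b_2(\rho)y_2\bigr)\,dt
=\sum_i\int b_i(\rho)E_i(\rho,x)\,d\rho ,
\]
with $b_i$ smooth and supported in the interior of $I$. A signed measure on $Z$
annihilates $\mathcal L(I)$ exactly when it annihilates each $E_i(\rho,\cdot)$
with $\rho\in I$. By analyticity in $\rho$, this condition does not depend on
$I$. By the Hahn--Banach theorem, all the spaces $\mathcal L(I)$ equal one space
$\mathcal L$, which contains every $E_i(\rho,\cdot)$.

On any subinterval we can therefore perform either of two operations, with
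arbitrary accuracy. Using $\beta$ alone adds an element of $\mathcal L$ to
$\zeta$. Using $\alpha$ alone multiplies $\zeta$ by the exponential of an element
of $\mathcal L$. Alternating them on consecutive subintervals, as in Horner's
rule, approximates any finite sum $\sum_jl_j\exp(l_j')$ with
$l_j,l_j'\in\mathcal L$.

The span of $\exp\mathcal L$ is an algebra containing the constants. If it does
not separate two states, then they have the same $E_i$, hence the same signal
$y(t)$, and so they agree modulo $\R\hat d$. By the Stone--Weierstrass theorem,
this algebra approximates $T/E_0(a,\cdot)$. Taking the $l_j$ to be multiples of
$E_0(a,\cdot)$ finishes the proof. Passages from $b$ to $a$ are handled in the
same way.
\end{proof}

\subsection{Construction of the local law}

Choose $\Gamma>0$ with $|k(x)|\le\Gamma|x|/m$. For $y\ne0$, put
\[
D(x)=\frac{k(x)}{\Gamma\max\{|\dot\rho|,\,|x|/m\}}\in[-1,1].
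\]
Let $J$ be a large integer, $\eps=J^{-3}$ and $q=\Gamma\eps$. The numbers $jq$,
$j\in\mathbb Z$, are called \emph{levels}. Each time the clock moves by $\eps$,
the state $\xi$ will move one level up or down, with mean displacement $qD(x)$.

Divide the range $1\le\rho\le2$ into \emph{cells} of length $\eps$, numbered
$l=0,\dots,J^3-1$. Group them into \emph{blocks} of $J$ cells, and group the
blocks into \emph{rounds} of $J$ blocks. Cell $l$ has the threshold
$c_l=-1+(2(l\bmod J)+1)/J$, so the thresholds in a block are evenly spaced over
$[-1,1]$. Divide each cell into five equal parts. The second is its
\emph{rounding zone} and the fourth is its \emph{computing zone}. We define a
smooth function $H(\xi,y)$ that vanishes outside these zones.

\emph{Rounding zones.} In cell $l$, let
$H=-(-1)^l\Lambda\,b_l(\rho)\sin(\pi\xi/q)$, where $b_l\ge0$ is a nonzero bump
supported in the zone. The levels with $j\equiv l\pmod2$ attract, and the others
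repel.

\emph{Computing zones.} For each level with $|jq|\le J$, apply
Lemma~\ref{lem:program} to
\[
T(x)=D(x^{[jq]})-c_l ,
\]
with accuracy $1/J$. Use increasing $\rho$ if $j\equiv l\pmod 2$, and decreasing
$\rho$ otherwise. The set $Z$ consists of the states entering the zone in that
direction with $|x|\le\sqrt J$ and $|\dot\rho|\ge1/\sqrt J$. The lemma applies
for large $J$, because $\ddot\rho=O(J)$ and the passage takes time
$O(J^{-5/2})$. Near this level, set
\[
H=\chi_0\Bigl(\frac{\xi-jq}{\sqrt\mu}\Bigr)
\bigl(\alpha(y)(\xi-jq)+\mu\beta(y)\bigr).
\]
Here $\sqrt\mu<q/4$, and $\chi_0$ is a bump supported in $[-1,1]$ and equal to
$1$ on $[-\frac12,\frac12]$. Elsewhere in the zone, $H=0$.

\emph{Choice of $\mu$ and $\Lambda$.} We choose $\mu$ small and then $\Lambda$
large, so that the following holds.
\begin{quote}
(Step) Let a trajectory with $u=H$, $|x|\le\sqrt J$ and
$|\dot\rho|\ge1/\sqrt J$ travel from the exit of one rounding zone to the exit of
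the next. Let it enter the intervening computing zone, in cell $l$, at the state
$x$. Let $\tilde\xi$ solve the scalar equation
$d\tilde\xi/dt=H(\tilde\xi,y(t))$, starting within $\mu^2$ of a level $jq$ that
attracts in the first zone, with $|jq|\le J$. If
$\pm(D(x^{[jq]})-c_l)\ge3/J$, then $\tilde\xi$ ends within $\mu^2$ of
$(j\pm1)q$.
\end{quote}
To see that this is possible, note that the true coordinate $\xi$ moves by at
most $2\sqrt\mu$ in the computing zone, \emph{wherever it starts}. As $\mu\to0$,
the passage therefore converges uniformly to the frozen one. The variable
$\zeta=(\tilde\xi-jq)/\mu$ starts within $\mu$ of $0$. It solves the equation of
Lemma~\ref{lem:program} as long as $|\zeta|\le1/(2\sqrt\mu)$. The solutions of
that equation are bounded independently of $\mu$, so this holds during the whole
passage when $\mu$ is small, and $\zeta$ ends within $2/J$ of $T(x)$. Thus
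$\tilde\xi$ enters the next rounding zone on the correct side of $jq$, at a
distance between $\mu/J$ and $q/4$. There $jq$ repels, and a large $\Lambda$
carries $\tilde\xi$ to within $\mu^2$ of the adjacent level.

\emph{Switching to $k_0$.} Put $\Delta(z)=Q(z)/(\delta|z|^4)-1$. In the $i$-th
block of each round, let $\theta(z)$ be $0$ for $\Delta\le(i-1)/J$, be $1$ for
$\Delta\ge i/J$, and be affine in $\Delta$ in between. In the first cell of the
block, interpolate linearly in $\rho$ from the cutoff of the preceding block,
with $i$ taken cyclically. Define
\[
F_J=(1-\theta)k_0+\theta H\qquad(1\le\rho\le2).
\]
Extend $F_J$ by self-similarity, and put $F_J=k_0$ on $y=0$. Then $F_J=k_0$ on
the open cone $U_\delta$, which contains every nonzero $z$ with $y=0$. So $F_J$
is locally Lipschitz away from $0$. By self-similarity, it is globally Lipschitz.

\subsection{Passing to the limit}

We first bound the motion of $\xi$ independently of $\mu$ and $\Lambda$.

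\begin{lemma}\label{lem:apriori}
There is an absolute constant $C$ such that every trajectory with $u=F_J(z)$
satisfies, for $t_1<t_2$ and either sign,
\[
\pm\bigl(\xi(t_2)-\xi(t_1)\bigr)\le2\int_{t_1}^{t_2}(\pm k_0)_+\,dt
+C\Gamma\Bigl(\int_{t_1}^{t_2}|\dot\rho|\,dt+\eps\rho(t_1)+\eps\rho(t_2)\Bigr).
\]
\hfill$\diamond$
\end{lemma}

\begin{proof}
Take the plus sign, and first assume that $y\ne0$ on $[t_1,t_2]$. Cut the
interval whenever the clock enters a rounding or computing zone different from
the last one visited. Each piece meets at most one zone, say in the range
$2^i\le\rho\le2^{i+1}$. On that piece, $H\le0$ whenever $\xi$ lies in a certain
set of period $2^{i+1}q$ and density $1/2$. On this set $\dot\xi\le(k_0)_+$.
Hence $\xi$ gains at most $2\int(k_0)_++2^{i+1}q$ during the piece. On each piece
other than the first and the last, $\rho$ varies by at least $2^i\eps/5$. Since
$q=\Gamma\eps$, summing gives the bound. In general, sum over the components of
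$\{t:y\neq0\}$, and use $\dot\xi=k_0$ and $\rho=0$ on the complement. The minus
sign is symmetric.
\end{proof}

Let $\T_m$ be defined as in~\eqref{eq:family}, but with the condition
$\dot y\ne0$ replaced by $|\dot\rho|>|x|/m$.

\begin{lemma}\label{lem:average}
Let $x_J$ be trajectories with $u=F_J(z)$ and bounded initial states, where
$J\to\infty$. Then a subsequence converges locally uniformly to a member of
$\T_m$.\fin
\end{lemma}

\begin{proof}
Lemma~\ref{lem:apriori} and Gronwall's inequality bound $x_J$ on compact
intervals. On such intervals the $x_J$ are then uniformly Lipschitz up to an
additive error $O(\eps)$. So a subsequence converges to a trajectory $x$. Since
$\dot y=0$ almost everywhere on $\{y=0\}$, the clock rates converge almost
everywhere. Passing to the limit in Lemma~\ref{lem:apriori} gives
$\pm u\le2(\pm k_0)_++C\Gamma|\dot\rho|$. Hence $u\in\conv\{0,2k_0\}$ where
$\dot\rho=0$. Also $u=k_0=k$ where $z\in U_\delta$, because $U_\delta$ is open.

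It remains to treat the times with $\dot\rho\ne0$. Among them, those at which
$\rho$ is a power of two are isolated. After rescaling, it suffices to consider a
compact interval on which $1<\rho<2$ and $\dot\rho\ne0$. All estimates below are
uniform on this interval. For large $J$ the bounds required in (Step) hold, and
a block lasts $(1+o(1))\eps J/|\dot\rho|$. By Lemma~\ref{lem:apriori}, $x_J$
varies by $O(\eps)$ over a cell, and so by $O(1/J)$ over a round.

Consider a block in which $\theta=1$ along $x_J$, except possibly in the first
cell. Let $D$ be the value of $D(x_J)$ at entry. Since the thresholds are
monotone, the block splits into a run of $(1+D)J/2+o(J)$ cells with $c_l<D$, a
run of $(1-D)J/2+o(J)$ cells with $c_l>D$, and $o(J)$ other cells. We put among
the other cells enough thresholds near $D$ that (Step) applies, on both runs, to
every level within $3q$ of $\xi$. This is possible by the continuity of
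$D(\cdot)$.

At the exit of the first rounding zone of a run, bracket $\xi$ between two
attracting levels at distance $2q$. Start solutions of the scalar equation in
(Step) at these levels. The true $\xi$ solves the same scalar equation, so it
stays between them. By induction, both remain within $3q$ of $\xi$ at the exit of
each rounding zone, and both advance by one level per cell. Hence $\xi$ changes
by $\pm q$ times the length of the run, up to $O(q)$. Its change over the block
is $qJD+o(\eps J)$, and its mean speed is
\[
\Gamma D|\dot\rho|+o(1)=k(x)\min\{1,m|\dot\rho|/|x|\}+o(1).
\]

In a block with $\theta=0$ outside the first cell, we have $\Delta\le1$. By
admissibility the mean speed is $k(x)+o(1)$. Finally, $\Delta$ varies by $O(1/J)$
over a round, so only $O(1)$ of its $J$ blocks are of neither kind. Their total
contribution tends to zero. Thus $u$ lies between $k(x)$ and
$k(x)\min\{1,m|\dot\rho|/|x|\}$, as required.
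\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imitate}]
The families $\T_m$ obey a common bound $|u|\le C|x|$. We claim that every
locally uniform limit $x$ of trajectories $x_m\in\T_m$, with $m\to\infty$, belongs
to $\T(k,\delta)$. The convex constraint and the condition on $U_\delta$ pass to
the limit. The times with $y=0$ and $\dot y\ne0$ are isolated. So it suffices to
show that, near a time with $y\ne0$ and $\dot y\ne0$, the set on which
$|\dot\rho|\le|x_m|/m$ has measure tending to zero.

The signals $y(x_m)$ converge in $C^1$, and
\[
\dot\rho/\rho=\partial\log|y|+\dot\vartheta\cos(m\vartheta).
\]
If $\dot\vartheta=0$ at the given time, then $\partial\log|y|\ne0$, and the set
is locally empty for large $m$. Otherwise, use $\vartheta$ as the time variable.
On the set in question, $\cos(m\vartheta)$ is within $o(1)$ of a fixed continuous
function of $\vartheta$. This holds on a fraction $o(1)$ of each period, which
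proves the claim.

By Lemma~\ref{lem:limit}, all trajectories in $\T_m$ decay for some $m$. For this
$m$, Lemmas~\ref{lem:average} and~\ref{lem:limit} show that $F=F_J$ works for
large $J$.
\end{proof}

\section{A state feedback that survives imitation}\label{sec:design}

By Lemma~\ref{lem:zero}, a member of $\T(k,\delta)$ follows $k$ except on $S$. On
$S$ it may slide, and slides can be unstable. In this section we design $k$ so
that slides are short and few.

\begin{proposition}\label{prop:design}
There are a linear function $k_0$ of $z$, a number $\delta>0$ and a
$\delta$-admissible $k$ such that every trajectory in $\T(k,\delta)$ decays.\fin
\end{proposition}

We work repeatedly on the compact manifold $X$ obtained from $\R^n\setminus\{0\}$
by identifying $x$ with $2x$. Smoothness of self-similar functions always means
smoothness away from $0$.

\subsection{The reference feedback}

Choose a monic polynomial $p$ with real roots $-\gamma>s_1>\dots>s_n$. Let $K$ be
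the linear feedback whose closed loop is $p(\partial)\phi=0$. Then
$Kd=-p(0)<0$. Choose a measured functional $\lambda$ with $\lambda(d)=1$, whose
polynomial is coprime to $h$. It exists because the measured polynomials have no
common root. We will take $k_0=-\kappa\lambda$ with $0<\kappa\le1$.

Put $C_*=\|K\|+2\|\lambda\|+1$. A nonzero trajectory is \emph{tame} if
$|u|\le C_*|x|$. Let $\Cone_a$ be the open cone $\{x:\dist(x,L)<a|x|\}$. For small
$a$ it has two halves, and $\Cone_a^+$ denotes the one containing $d$. Let
$\varpi>0$ be smaller than $|\operatorname{Re}s|$ for every root $s$ of $hp$ off
the imaginary axis. Fix $a_1$ so small that, at the nonzero points of the closure
of $\Cone_{a_1}^+$,
\begin{equation}\label{eq:cone}
Kx<0,\qquad Kx-\sigma(x)<0,\qquad\lambda>0,\qquad\phi>0,\qquad
|\dot\phi|\le\varpi\phi .
\end{equation}

\begin{lemma}\label{lem:global}
There are $a_2\in(0,a_1)$ and $\tau_0>0$ with the following property. Let a tame
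trajectory satisfy
\begin{equation}\label{eq:small}
\int_t^{t+1}\mathbf 1_{\{x\notin\Cone_{a_2}\}}\frac{|u-Kx|}{|x|}\le\tau_0
\qquad\text{for all }t\ge0 .
\end{equation}
Then it either decays or eventually stays in $\Cone_{a_1}$.\fin
\end{lemma}

\begin{proof}
The functionals $v_i$ with polynomials $p/(s-s_i)$ are eigencoordinates for the
closed loop of $K$, and none of them vanishes at $d$. Put
$W=v_1^2/\sum_iv_i^2$ and $w_0=W(d)\in(0,1)$. With $e=|u-Kx|/|x|$, we have
\[
\dot W\ge2(s_1-s_2)W(1-W)-Ce,\qquad
\partial\log\bigl(\textstyle\sum_iv_i^2\bigr)^{1/2}\le s_1+Ce .
\]
Choose $b>0$ with $2(s_1-s_2)w(1-w)\ge b$ for $|w-w_0|\le b$. Let $t_*\in(0,1]$
be a lower bound for the time that a tame trajectory needs to go from the closure
of $\Cone_{a_1/2}$ to the complement of $\Cone_{a_1}$. Put $\iota=bt_*/4$. Choose
$a_2\le a_1/2$ with $|W-w_0|\le\iota$ on $\Cone_{a_2}$, and $\tau_0$ with
$C\tau_0<\min\{\iota,-\gamma-s_1\}$.

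Consider an excursion out of $\Cone_{a_2}$. While $|W-w_0|\le b$, the first term
increases $W$ at rate at least $b$. The error term removes less than $\iota$ in
any unit of time. So $W$ stays above $w_0-2\iota$, and from time $t_*$ onward it
stays above $w_0+\iota$. An excursion that leaves $\Cone_{a_1}$ therefore never
ends. Thus a trajectory that does not eventually stay in $\Cone_{a_1}$ eventually
avoids $\Cone_{a_2}$. It then decays, by the second inequality.
\end{proof}

\subsection{Making slides short}

Fix $\tau=\tau_0/(4nC_*)$. Given a continuous self-similar $\tilde k$, define
\[
\tilde k^\delta=k_0+\chi\Bigl(\frac{Q(z)}{\delta|x|^4}\Bigr)(\tilde k-k_0),
\]
where $\chi$ is a smooth function with values in $[0,1]$, equal to $0$ on $[0,2]$
and to $1$ on $[3,\infty)$. This feedback is $\delta$-admissible. For every
$\delta$, the members of $\T(\tilde k^\delta,\delta)$ satisfy
$u\in I_{\tilde k}(x)$, where
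\[
I_{\tilde k}(x)=
\begin{cases}
\conv\{\tilde k(x),k_0(z)\},&\dot y\ne0,\\
\conv\{0,\tilde k(x),2k_0(z)\},&\dot y=0 .
\end{cases}
\]
This interval-valued map is upper semicontinuous, so the constraint
$u\in I_{\tilde k}(x)$ passes to limits of trajectories. We say that $\tilde k$
is \emph{blocking} if no nonzero slide of duration $\tau$ that starts outside
$\Cone_{a_2}$ satisfies this constraint. By compactness of $X$, blocking persists
under perturbations of $\tilde k$ that are uniformly small relative to $|x|$.

\begin{lemma}\label{lem:block}
There are $\kappa\in(0,1]$ and smooth self-similar blocking feedbacks $k_\eta$,
$\eta>0$, with these properties.
\begin{enumerate}
\item $k_\eta(x)$ lies between $Kx$ and $k_0(z)$, and it equals $Kx$ when
$\dist(x,S)\ge\eta|x|$.
\item As $\eta\to0$, $\int_0^1|k_\eta(x)-Kx|/|x|\,dt\to0$ uniformly over tame
trajectories.\fin
\end{enumerate}
\end{lemma}

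\begin{proof}
The slide from a nonzero point of $S\setminus\Cone_{a_2}$ does not rest in $L$,
so its $z$ is not constant. At some time in $(0,\tau)$ it therefore has
$\sigma\ne0$ or $\dot y\ne0$. Through this point, take a small closed disc in an
affine hyperplane of $S$, transverse to the sliding flow, on which the same
inequality holds. Slides from nearby initial points also cross the disc during
$(0,\tau)$. By compactness of $X$, finitely many discs and their dilates by
powers of two serve all initial points. Let $B$ be their union.

Choose $\kappa$ so small that $2|k_0|<|\sigma|$ on the discs selected for
$\sigma\neq0$. Require also that $s\nu+\kappa\lambda$ be coprime to $h$, which
excludes only finitely many values of $\kappa$. Let $k_\eta$ be a smooth
self-similar convex combination of $K$ and $k_0$, equal to $k_0$ near $B$ and to
$K$ where $\dist(x,B)\ge\eta|x|$.

Suppose that a slide with $u=\sigma\in I_{k_\eta}$ crosses $B$. Near the crossing
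we have $|\sigma|\le2|k_0|$, so the disc is one with $\dot y\ne0$. Then $u=k_0$ on
a time interval. There $\phi$ is annihilated by the coprime polynomials $h$ and
$s\nu+\kappa\lambda$, so the slide is zero. Hence $k_\eta$ is blocking.

By Lemma~\ref{lem:zero}, at almost every time in $B$ a trajectory has the sliding
velocity, which is transverse to the discs. So every trajectory spends zero time
in $B$. By compactness, the time in $[0,1]$ that a tame trajectory spends with
$\dist(x,B)\le\eta|x|$ tends to zero uniformly. This gives the second property.
\end{proof}

From now on $\kappa$ is fixed. By Lemma~\ref{lem:limit}, the closed loop
$u=k_\eta(x)$ is exponentially stable for small $\eta$. The discs do not block
slides close to $L$, and these need a separate argument.

\begin{lemma}\label{lem:near}
There is $\eta_0\in(0,1]$ with the following property. If $\eta,\delta\le\eta_0$
and $|\tilde k-k_\eta|\le\eta_0|x|$, then no member of
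$\T(\tilde k^\delta,\delta)$ eventually stays in $\Cone_{a_1}$.\fin
\end{lemma}

\begin{proof}
We treat $\Cone_{a_1}^+$; on the other half all signs are reversed. Choose $c>0$
with $Kx\le-2c|x|$ and $k_0\le-2c|x|$ on this cone, and require $\eta_0\le c$. In
the cone, $\tilde k^\delta\le-c|x|$, and so
\begin{equation}\label{eq:sign}
u\le0,\qquad u\le-c|x|\ \text{ whenever }\dot y\ne0\text{ or }z\in U_\delta .
\end{equation}
We will use the following observation twice. If $\psi^{(3)}<0$ at almost every
time with $x\notin S$, then the times with $x\in S$ form an interval, possibly
empty. Indeed, $\ddot\psi$ is then nonincreasing, vanishes on $S$, and decreases
strictly off $S$.

\emph{Step 1: no trajectory stays in $\Cone_{a_3}^+$, where $a_3$ is small and
independent of $\eta_0$.} The functionals $\sigma$, $\ddot\psi$ and $\dot\phi$
vanish on $L$, so they are $O(a_3|x|)$ in this cone. For small $a_3$,
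Lemma~\ref{lem:zero} and~\eqref{eq:sign} give $\psi^{(3)}\le-c|x|/2$ off $S$.
Moreover, off $S$ the bounded function $\ddot\psi/\phi$ decreases at a rate
bounded away from zero. By the observation, a trajectory that stays in the cone
is eventually a slide.

On this slide $u=\sigma>-c|x|$. By~\eqref{eq:sign}, $y$ is constant, $\xi$ is
nonincreasing, and $z\notin U_\delta$. In particular $y\ne0$. If $\xi$ is
unbounded, then $|y|/|z|\to0$, so $z$ enters $U_\delta$. Otherwise $z$ converges
to a nonzero limit. As $z$ is an exponential polynomial, its derivatives tend to
zero. By B\'ezout's identity, $x$ converges to a nonzero point of $L$, and again
$z$ enters $U_\delta$. Both cases are contradictory.

\emph{Step 2.} Suppose that the lemma fails along a sequence $\eta_0\to0$. By
Step~1, each offending trajectory is outside $\Cone_{a_3}^+$ at arbitrarily late
times. Shift such times to $0$, rescale, and pass to a limit. We obtain a tame
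trajectory defined on all of $\R$, lying in the closure of $\Cone_{a_1}^+$, with
$x(0)\notin L$. It satisfies $u\le0$, and $u\le-c|x|$ whenever $\dot y\neq0$. By
Lemmas~\ref{lem:zero} and~\ref{lem:block}, it has $u=Kx$ off $S$.

By~\eqref{eq:cone} and the observation, its times in $S$ form an interval. It
cannot follow $K$ on a half-line, because $\dot\phi/\phi$ would converge to a
root of $p$, contrary to~\eqref{eq:cone}. So it is a slide on all of $\R$. Since
$|\phi(t)|\le Ce^{\varpi|t|}$, all its exponents are purely imaginary.

If $\dot y\not\equiv0$, then $\dot\xi\le-c|x|\le-c|\xi|$ everywhere. This forces
exponential growth of $\xi$ in one time direction, which is impossible. So $y$ is
constant, and $\xi$ is the only coordinate of $z$ that can vary. An exponential
polynomial with imaginary exponents that has a finite limit at $+\infty$ or
$-\infty$ is constant. Hence the monotone function $\xi$ is either constant or
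unbounded in both directions. In the latter case, $z/|z|$ approaches two opposite
vectors. This is impossible, because $\lambda/|z|$ is bounded below by a positive
constant on the cone. So $z$ is constant and $x(0)\in L$, a contradiction.
\end{proof}

\subsection{Making slides few}

The codimension of $S$ now comes into play. Each return to $S$ imposes three
conditions but supplies only two parameters: the time of departure and the time
of return.

\begin{lemma}\label{lem:few}
Let $k$ be a smooth self-similar feedback with an exponentially stable closed
loop. There are $C^2$ self-similar feedbacks $\tilde k$, with
$\sup|\tilde k-k|/|x|$ arbitrarily small, that have the following property. If a
tame trajectory has $u=\tilde k(x)$ off $S$, then its times in $S$ form at most
$n$ intervals.\fin
\end{lemma}

\begin{proof}
A \emph{gap} is a nonzero closed-loop orbit segment of positive duration, with
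its endpoints in $S$ and its interior outside $S$.

\emph{Step 1: gaps can be made uniformly long.} Let $P(x)$ be the integral over
$[0,T]$ of the squared norm of the closed-loop solution from $x$. For large $T$,
this smooth function has negative derivative along the closed loop. Put
$\Theta=\log_4P$, so that $\Theta(2x)=\Theta(x)+1$. For a large integer $\omega$,
set
\[
k'=k+\omega^{-1/2}|x|\sin(2\pi\omega\Theta).
\]
Along the closed loop of $k'$, the rate $\dot\Theta$ stays bounded away from zero
as $\omega\to\infty$, and $\ddot x=O(\omega^{1/2}|x|)$. The function
$w=\psi^{(3)}=k'-\sigma$ satisfies, uniformly on $X$,
\begin{align*}
\dot w/|x|&=2\pi\omega^{1/2}\dot\Theta\cos(2\pi\omega\Theta)+O(1),\\
\ddot w/|x|&=-4\pi^2\omega^{3/2}\dot\Theta^2\sin(2\pi\omega\Theta)+O(\omega).
\end{align*}
Fix $\omega$ so large that $\dot w$ and $\ddot w$ have no common zero on $X$.
This persists for feedbacks that are $C^2$-close to $k'$.

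On a gap, $\psi$ has a triple zero at each end. By Rolle's theorem, $w$ has three
distinct zeros, so both $\dot w$ and $\ddot w$ vanish somewhere on the gap. By
compactness of $X$, for each of these feedbacks the durations of gaps are bounded
away from zero.

\emph{Step 2: generically there are no long chains of gaps.} A \emph{chain} is a
sequence of gaps, each joined to the next by a slide of nonnegative duration. We
regard gaps as curves in $X$. By uniqueness of solutions, each gap has an
embedded interior, and distinct gaps have disjoint interiors.

Given finitely many distinct gaps, we can therefore perturb the feedback near a
short interior arc of one of them without affecting the others. In the
coordinates given by $\phi$, the variational equation is a scalar linear equation
of order $n$. The perturbation enters it as an arbitrary smooth forcing term
supported on that arc. Such an equation is controllable. So, for a fixed starting
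point and duration, the endpoint of that orbit segment can be moved in every
direction of $\R^n$.

A chain of $n$ gaps is described by its starting point in $S$, the durations of
$n$ gaps, and the durations of $n-1$ slides. These are $3n-4$ parameters. Extend
the sliding flow to $\R^n$ by $u=\sigma(x)$. The $n$ endpoints, taken modulo $S$,
then define a $C^1$ map of the feedback and these parameters into $\R^{3n}$. This
map vanishes at chains. It is a submersion at chains of distinct gaps, as we see
by perturbing the gaps in order. Apply the Sard--Smale theorem on the open set
where it is a submersion, with $\mathcal B$ the space of $C^2$ self-similar
functions. For a residual set of feedbacks, there is no chain of $n$ distinct
gaps.

A chain that repeats a gap contains a closed chain of $j\ge1$ distinct gaps and
$j$ slides. This has $n-3+2j$ parameters. Its first $j-1$ gaps must end in $S$,
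and its last slide must end at $2^i$ times the starting point, for some integer
$i$. These are $n-3+3j$ conditions, and the corresponding map is again a
submersion. So a residual set of feedbacks has no closed chain, for any $i$ and
$j$.

Choose $\tilde k$ close to $k'$ in both residual sets. It has no chain of $n$
gaps. For a trajectory as in the statement, the excursions between visits to $S$
are gaps. They cannot accumulate, by Step~1, so consecutive ones are joined by
slides. Hence there are fewer than $n$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Choose $\eta\le\eta_0$ so that the closed loop of $k_\eta$ is exponentially
stable and the integral in Lemma~\ref{lem:block} is at most $\tau_0/8$. By
Lemma~\ref{lem:few}, choose $\tilde k$ close enough to $k_\eta$ that it is
blocking and $|\tilde k-k_\eta|\le\min\{\eta_0,\tau_0/8\}|x|$. The nonzero members
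of $\T(\tilde k^\delta,\delta)$ are tame. We claim that they
satisfy~\eqref{eq:small} when $\delta$ is small.

Otherwise, after shifting and rescaling, there are trajectories $x_\delta$ that
violate~\eqref{eq:small} at $t=0$ and converge to a tame trajectory $x$ as
$\delta\to0$. At almost every time with $x\notin S$, Lemma~\ref{lem:zero} gives
$\dot y\neq0$ and $Q(z)\ne0$. Near such a time, $u_\delta=\tilde k(x_\delta)$ for
small $\delta$. Thus $x$ follows $\tilde k$ off $S$, and it satisfies
$u\in I_{\tilde k}(x)$ throughout.

By Lemma~\ref{lem:few}, $x$ has at most $n$ slides. Since $\tilde k$ is blocking,
each of them spends time at most $\tau$ outside $\Cone_{a_2}$. The integrands
in~\eqref{eq:small} are bounded by $2C_*$, and $\Cone_{a_2}$ is open. So the upper
limit of the integrals is at most
\[
2C_*n\tau+\int_0^1\frac{|\tilde k(x)-Kx|}{|x|}\,dt
\le\frac{\tau_0}2+\frac{\tau_0}4<\tau_0 .
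\]
This contradiction proves the claim.

Fix such a $\delta\le\eta_0$, and put $k=\tilde k^\delta$. By
Lemmas~\ref{lem:global} and~\ref{lem:near}, every trajectory in $\T(k,\delta)$
decays.
\end{proof}

\section{The graphical criterion}\label{sec:criterion}

We can now prove the two main theorems.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Assume controllability and observability, and fix $\gamma$.
Propositions~\ref{prop:design} and~\ref{prop:imitate} give a function $F$, and
$f(z)=F(z)-(Ax)_r$ is the required local feedback.

Conversely, an uncontrollable eigenvalue $s_0$ gives a nonzero complex linear
functional that evolves as $e^{s_0t}$ under every feedback. An unobservable
eigenvalue gives a nonzero solution of $\dot x=Ax$ with $z\equiv0$, which
solves~\eqref{eq:loop} for every $f$. Either one bounds the attainable rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
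Lin's theorem and Theorem~\ref{thm:matrix} show that (c) implies (b), and (b)
clearly implies (a). Assume (a).

Suppose that $r$ is not rooted. Then every closed loop~\eqref{eq:loop} has
divergence $\tr A$ almost everywhere, so its flow multiplies volumes by
$e^{t\tr A}$. Asymptotic stability is impossible when $\tr A\ge0$, which holds on
a subset of $\SG$ of positive measure.

Suppose that some strongly connected component $R$ does not contain $r$. Let $R'$
consist of the vertices outside $R$ that are reachable from $R$. The subspace
$x_{R'}=0$ is invariant under every closed loop, and on it $\dot x_R=A_{RR}x_R$.
Asymptotic stability is impossible when $\tr A_{RR}\ge0$, again on a set of
positive measure.

Finally, suppose that $G$ has no cycle packing of size $n$. By Hall's theorem,
some set $R$ of vertices sees fewer than $|R|$ vertices in total. The components
of~\eqref{eq:loop} indexed by $R$ form a locally Lipschitz map of fewer than $|R|$
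variables. Its image in $\R^R$ has measure zero. So Brockett's condition fails
for every $A$ and every $f$.
\end{proof}

The criterion covers patterns on which no linear choice of weights is stable.

\begin{remark}
For $n\ge7$, take the edges $(i,i+1)$, $(i,i+2)$, $(i,i+3)$ modulo $n$, and one
self-loop. This digraph has no cycle packing of size two, so $\SG$ contains no
Hurwitz matrix. Yet almost every $A\in\SG$ is rapidly stabilizable from the
rooted vertex. The feedback cannot be $C^1$, since the Jacobian of an
exponentially stable $C^1$ closed loop would be a Hurwitz matrix in
$\SG$.~\hfill$\nabla$
\end{remark}

Digraphs with several components are handled by one agent in each.

\begin{corollary}
Let $G$ have a cycle packing of size $n$. Suppose that each strongly connected
component either is a single vertex or contains a rooted vertex with at least
three neighbors in the component. Then almost every $A\in\SG$ is made globally
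exponentially stable, at any prescribed rate, by globally Lipschitz local
feedbacks at one vertex of each component.\fin
\end{corollary}

\begin{proof}
The packing covers each component separately. A one-vertex component is thus
rooted and has a stabilizing linear feedback. Apply Theorem~\ref{thm:graph} to
the other components, with a rate larger than $\gamma$. The couplings between
components are triangular. Rescaling the components by suitable powers of two
makes these couplings tend to zero and leaves the self-similar feedbacks
unchanged. Lemma~\ref{lem:limit} concludes.
\end{proof}

Theorem~\ref{thm:matrix} also has a reading that does not involve a graph.

\begin{corollary}
Let $\dot w=Mw+bv$ be a controllable single-input system that is observable from
an output $Cw$ of rank at least three. For every $\gamma>0$, there is a globally
Lipschitz $F$ such that the first-order compensator $\dot\xi=F(\xi,Cw)$, $v=\xi$,
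stabilizes it globally and exponentially at rate $\gamma$.\fin
\end{corollary}

\begin{proof}
Choose coordinates that include a basis of the outputs. Regard $\xi$ as a rooted
vertex whose neighbors are those coordinates. The extended system is controllable
from $\dot\xi$ and observable from $(\xi,Cw)$, so Theorem~\ref{thm:matrix}
applies.
\end{proof}

\section{One neighbor is not enough}\label{sec:example}

Let $G_4$ have the edges $(1,1)$, $(1,2)$, $(2,3)$, $(3,2)$, $(3,4)$, $(4,3)$ and
$(4,1)$. This is the strongly connected packable digraph used in~\cite{prp} to
show that Belabbas' necessary condition is not sufficient. It satisfies
condition~(c) of Theorem~\ref{thm:graph} with $r=1$, but $r$ has only one
neighbor.

\begin{proposition}
Let $A\in\Sigma_{G_4}$ satisfy $c=a_{23}a_{32}+a_{34}a_{43}\ge0$ and
$b=a_{23}a_{34}a_{41}\ne0$. Then $A$ is not stabilizable from vertex $1$. These
matrices form a set of positive measure.\fin
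\end{proposition}

\begin{proof}
In the coordinates $y=x_2$, $v=\dot y$, $a=\ddot y-cy$ and $\zeta=bx_1$, every
closed loop has the form
\[
\dot y=v,\qquad\dot v=a+cy,\qquad\dot a=\zeta,\qquad\dot\zeta=F(\zeta,y).
\]
Suppose that the origin is asymptotically stable, and consider only small
solutions. The origin is an isolated equilibrium, so $F(0,y)\ne0$ for small
$y\ne0$. If $F(0,y)$ were positive for small $y>0$, a solution with four positive
coordinates would keep them positive, and $y$ would increase forever. The same
argument applies for $y<0$. Hence $yF(0,y)<0$ for small $y\neq0$.

Start with $y=0$, $v>0$ and $a>0$. While $y>0$, the coordinate $\zeta$ can cross
zero only downward. So $a$ first increases, possibly for no time, and then
strictly decreases. Convergence to the origin forces $v$ to vanish at a first
time $t_1$. There $a(t_1)\le-cy(t_1)\le0$. Therefore $\zeta(t_1)<0$, and
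$a(t)>a(t_1)$ for $t<t_1$.

After $t_1$, the equation $\ddot v=\zeta+cv$ keeps $v$ negative and decreasing
while $y>0$. So $y$ returns to zero at some time $t_2$, with $v<0$ and $a<0$.
Since $\partial(v^2-cy^2)=2av$ and $\int_0^{t_2}v\,dt=0$,
\[
v(t_2)^2-v(0)^2=2\int_0^{t_2}\bigl(a(t)-a(t_1)\bigr)v(t)\,dt>0 .
\]
The argument now repeats with all signs reversed. At successive zeros of $y$, the
velocity $v$ alternates in sign and grows in absolute value. This contradicts
convergence.
\end{proof}

\begin{remark}
The third neighbor was used only in Lemma~\ref{lem:h}. If $r$ has two neighbors
and lies on no cycle of size two, then the polynomials in $\Y$ have degree at most
$n-3$, and the same count proves that lemma. So Theorems~\ref{thm:matrix}
and~\ref{thm:graph} hold in this case as well.~\hfill$\nabla$
\end{remark}

\section{Conclusion}

A rooted agent with at least three neighbors can stabilize every network that is
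controllable and observable from it, at any rate, by a Lipschitz function of what
it currently sees. For such feedback, stabilizability of almost every matrix in a
pattern has an exact graphical description. The obstructions found in
\cite{belabbas,prp}, namely missing intermediate cycle packings and relations in
the Routh--Hurwitz table, play no part in it.

Two questions remain. We have not classified the digraphs in which the agent has
one neighbor, or has two neighbors and lies on a cycle of size two.
Section~\ref{sec:example} shows that further obstructions occur in the first
case. Also, our compactness arguments give no estimate of the Lipschitz constant
or of the transient growth. Finding how these must depend on the network would
show whether such feedbacks can be used in practice.

\end{document}
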